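# Asymptotically normal regression for group testing data without random pooling

Claude

*Autonomous unpublished manuscript*

We study the estimation of a conditional prevalence from error-free tests on disjoint pools whose composition may depend on the covariates in any way. We assume that statuses are independent given the covariates and that the expected number of positives per pool is bounded. A logarithmic transform of the prevalence curve must lie in a known convex class, bounded away from zero and infinity, with entropy exponent below two; Hölder smoothness above half the dimension suffices for the entropy bound. We construct an estimator whose error is a bias with a computable bound plus an asymptotically normal term, with approximation constants that do not depend on the design. If no pool is isolated, the associated interval is locally asymptotically minimax in length among equal-tailed intervals, with the exact constant. This can fail for every entropy exponent above two.

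**Keywords:** nonparametric binary regression; non-random pooling; modulus of continuity; sequential prediction

**AMS Subject Classifications:** 62G05; 62G15; 62G20

## 1. Introduction

Screening programmes often save assays by mixing several specimens and testing the mixture once. The specimens that share a test are frequently those that arrive together, from one household, classroom or clinic. Their covariates are then dependent, in a way that the analyst did not choose and may be unable to model.

Let $Y_{ij}$ and $X_{ij}$ be the status and covariate of member $i$ of pool $j$, for $i=1,\dots,n_j$ and $j=1,\dots,J$, and put $N=\sum_j n_j$. The aim is to estimate $p(x)=P[Y=1\mid X=x]$ from the covariates and the results $Y_j^*=\max_iY_{ij}$. For randomly formed pools, Delaigle and Meister (2011) introduced a moment estimator. Wang, Zhou, and Kulasekera (2013) proved that a semi-local likelihood estimator is asymptotically normal when the individuals are independent and identically distributed (i.i.d.) and the pool sizes are bounded. Delaigle, Hall, and Wishart (2014) added weights that account for the pool sizes and treated multivariate covariates, again under random pooling.

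Delaigle and Hall (2012) considered the opposite case, in which pools consist of consecutive order statistics. They noted that the moment estimator is then inconsistent, and proved asymptotic normality for a different estimator, allowing growing pools and vanishing prevalence. Outside group testing, Lin and Carroll (2006) developed kernel methods for i.i.d. clusters whose likelihood involves one function at several points. Each of these theories assumes a particular mechanism for forming the groups.

In this paper, we remove that assumption from the normality theorem of Wang et al. (2013), using a new estimator. We require a bounded expected number of positives per pool, and a known convex class for the transformed curve, bounded away from zero and infinity and with entropy exponent below two. Under these conditions, a normal approximation holds uniformly over all designs, and the estimator can be tuned to be uniformly consistent whenever any estimator is. For designs without isolated pools, it yields equal-tailed intervals of asymptotically minimax length over slowly shrinking neighbourhoods of every curve in the class. In the setting of Wang et al., it is enough to have $0<p(x)<1$ and known bounds near $x$ and on the mean prevalence elsewhere. There we obtain their bias and a variance that is no larger, and usually smaller. We also give a clustered design in which their estimator is inconsistent and ours remains valid.

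Our weights and our benchmark come from the Gaussian linear theory of Donoho (1994) and Armstrong and Kolesár (2018). That theory does not apply directly, because the mean of $Y_j^*$ is nonlinear in the curve and a general design need not admit any consistent estimate of the whole curve. We linearise each response around a prediction made from earlier responses, as in the online one-step estimator of Luedtke and van der Laan (2016). The predictions are Bayes mixtures of the kind analysed by Yang and Barron (1999). The step that we believe to be new is to visit the pools in decreasing order of absolute weight, which makes the linearisation error negligible whatever the design.

Section 2 presents the estimator and the theorems. Section 3 discusses tuning and works out particular designs, and Section 4 describes the limitations. The conditions and the proofs are collected in the appendices.

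## 2. A sequential linearisation method

The covariates take values in an arbitrary space $\mathcal X$. We condition on the array $(X_{ij})$, called the design. Given the design, the $Y_{ij}$ are independent Bernoulli variables with means $p(X_{ij})$. Write
$$q=1-p=\exp(-\tau\lambda),$$
where $\tau>0$ is a known scale. The usual model has $\tau=1$, while $\tau\to0$ describes a rare disease. We call $t_j=\tau n_j$ the exposure of pool $j$, and define
$$A_j\lambda=\frac1{n_j}\sum_{i=1}^{n_j}\lambda(X_{ij}),\qquad L_j\lambda=t_jA_j\lambda,\qquad v_j(\lambda)=e^{L_j\lambda}-1 .$$
Thus $P[Y_j^*=0]=\exp(-L_j\lambda)$.

The function $\lambda$ belongs to a known convex class $\mathcal P$ of functions with values in $[1/C_0,C_0]$. The target is $\theta=T\lambda$, where $T$ is linear and continuous in the supremum norm. The main example is $T\lambda=\lambda(x)$, which determines $p(x)$. The distance between two pools is
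$$d(j,k)=\sup_{\lambda\in\mathcal P}|A_j\lambda-A_k\lambda| .$$

Fix a normal quantile $z>0$ and a tuning parameter $\varepsilon\in(0,1/2]$. Let $m$ be the largest number of pools whose mutual distances all exceed $\varepsilon$, and put $\eta=\varepsilon^2/m$. The estimator is built in four steps. Choices left open are made by fixed measurable rules, and the sets of pools in Steps 1 and 2 are chosen from the design alone.

*Step 1 (screening).* Discard a pool if the remaining pools within distance $\eta$ of it, itself included, have total exposure below $\eta^{-2}$. Repeat until there is no such pool. Let $t_0$ be the total exposure discarded.

*Step 2 (localisation).* Among the retained pools, choose a maximal set of centres with mutual distances above $\varepsilon$. Every retained pool $j$ has a centre $c(j)$ within distance $\varepsilon$. For each centre $c$, choose a set $S_c$ of retained pools within distance $\eta$ of $c$, with total exposure in $[m\varepsilon^{-3},m\varepsilon^{-3}+C_0]$. This is possible because $\eta^{-2}\ge m\varepsilon^{-3}$ and $t_j\le C_0$. Let $\hat a_c$ minimise
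$$\Big|\sum_{j\in S_c}(1-e^{-t_ja}-Y_j^*)\Big|$$
over $a\in[1/C_0,C_0]$, and set
$$\mathcal C=\{\lambda\in\mathcal P:|A_c\lambda-\hat a_c|\le3\varepsilon\text{ for all centres }c\},\qquad \hat v_j=\exp(t_j\hat a_{c(j)})-1 .$$
If $\mathcal C$ is empty, replace it by $\mathcal P$. We call $S=\bigcup_cS_c$ the pilot set, and write $R$ for the other retained pools.

*Step 3 (weights).* For $w\in\mathbb R^R$, let $\operatorname{mid}(w)$ and $b(w)$ be the midpoint and half-length of the interval
$$\Big\{\sum_{j\in R}w_jL_j\lambda-T\lambda:\lambda\in\mathcal C\Big\}.$$
Let $\hat w$ minimise the convex function $b(w)+z(\sum_{j\in R}w_j^2\hat v_j)^{1/2}$, and put
$$\hat b=b(\hat w),\qquad \hat\sigma^2=\sum_{j\in R}\hat w_j^2\hat v_j,\qquad \hat\rho=\hat b+z\hat\sigma .$$

*Step 4 (linearisation).* Arrange $R$ in decreasing order of $|\hat w_j|$. Use the prior $\Pi=\sum_{k\ge1}2^{-k}\Pi_k$, where $\Pi_k$ is uniform on a smallest supremum-norm $2^{-k}$-net in $\mathcal P$. Let $\hat Q_j$ be the posterior mean of $\exp(-L_j\lambda)$ given the results of the pools that precede $j$ in $R$. Define
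$$Z_j=-\log\hat Q_j+1-\frac{1-Y_j^*}{\hat Q_j},\qquad \hat\theta=\sum_{j\in R}\hat w_jZ_j-\operatorname{mid}(\hat w). \tag{1}$$

*Remark 1* Some regularity away from $x$ is unavoidable once the design is arbitrary. Suppose that every pool has a member whose covariate is far from $x$ and occurs nowhere else. If $\lambda$ is unrestricted at those values, any small change near $x$ can be offset without changing the distribution of the data.

Conditions 1–4 are stated in Appendix 1. Below, $C$ and $\varepsilon_0$ are positive constants that depend only on $z$ and on the constants $C_0$ and $\kappa<2$ in Conditions 1 and 2. The design, $\tau$, $\mathcal P$, $T$ and $\varepsilon$ may all vary with $N$. We write $\Phi$ for the standard normal distribution function and $\beta=(2-\kappa)/(2+\kappa)$. Our first theorem concerns consistency, and the second gives the distribution of $\hat\theta$.

**THEOREM 2.1** *Assume Conditions 1 and 2, and let $\varepsilon\le\varepsilon_0$. Suppose that some estimator $\tilde\theta$ and some $a>0$ satisfy $\sup_{\mathcal P}P(|\tilde\theta-\theta|>a)\le1/4$. Then, for all $y\ge1$,*
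$$\sup_{\mathcal P}P\big(|\hat\theta-\theta|>Cya\sqrt{1+t_0}\big)\le C\varepsilon+y^{-2}.$$
*Moreover, $t_0$ is bounded by a function of $\varepsilon$, $C_0$ and $\kappa$. Hence, if any estimator is uniformly consistent along a sequence of designs, so is $\hat\theta$ when $\varepsilon\to0$ slowly enough.*

**THEOREM 2.2** *Assume Conditions 1 and 2, and let $\varepsilon\le\varepsilon_0$. For every design and every $\lambda\in\mathcal P$, there is an event of probability at least $1-C\varepsilon$, determined by the pilot results, on which*
$$\hat\theta-\theta=B+\sigma U,\qquad |B|\le\hat b,\qquad|\hat\sigma-\sigma|\le C\varepsilon\sigma,$$
*and*
$$\sup_u\big|P(U\le u\mid\text{pilot results})-\Phi(u)\big|\le C\varepsilon^\beta .$$
*Here $B$ and $\sigma^2=\sum_{j\in R}\hat w_j^2v_j(\lambda)$ depend on the responses only through the pilot results. If $\hat w=0$, then $\sigma=0$ and $U$ is an auxiliary standard normal variable. Furthermore,*
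$$\max\{P(\theta<\hat\theta-\hat\rho),\,P(\theta>\hat\theta+\hat\rho)\}\le\Phi(-z)+C\varepsilon^\beta. \tag{2}$$

To assess the interval $\hat\theta\pm\hat\rho$, take any sequence $\lambda_0\in\mathcal P$ and any positive sequence $r\to0$. Define
$$\mathcal N=\Big\{\lambda\in\mathcal P:\max_j|A_j(\lambda-\lambda_0)|\le r\Big\},$$
$$\omega=\max\Big\{T\delta:\ \delta\in\tfrac12(\mathcal N-\mathcal N),\ \sum_{j=1}^J\frac{(L_j\delta)^2}{v_j(\lambda_0)}\le z^2\Big\}. \tag{3}$$

**THEOREM 2.3** *Assume Conditions 1 and 2.*

(i) *If $t_0=0$ for large $N$ and $\varepsilon/r\to0$, then $\hat\rho\le\{1+o(1)\}\omega$ with probability tending to one, uniformly over $\mathcal N$.*

(ii) *Let $\omega>0$ and fix $\alpha\in(0,1)$. Consider any intervals whose two one-sided non-coverage probabilities are each at most $\Phi(-z)+o(1)$, uniformly over $\mathcal N$. Their half-length cannot be at most $\alpha\omega$ with probability tending to one uniformly over $\mathcal N$.*

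The competitors in (ii) may use $\lambda_0$ and $r$, whereas our procedure uses neither. Under Condition 3, which excludes isolated pools, the rule in Section 3.1 gives $t_0=0$ and $\varepsilon\to0$.

For independent pools with dependent members, the limit can be made explicit. Let $K_h(u)=h^{-1}K\{(u-x)/h\}$, $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2$. Starting from a fixed class $\mathcal P_0$ that contains $\lambda$, we use
$$T\lambda=\int K_h\lambda,\qquad \mathcal P=\{\lambda'+chK_h:\lambda'\in\mathcal P_0,\ |c|\le(Nh)^{-1/4}\}. \tag{4}$$

**COROLLARY 2.4** *Assume Condition 4. Use (4), and choose $\varepsilon$ as in Section 3.1 with $k_N=(Nh)^{1/4}$. Then $\hat p(x)=1-\exp(-\hat\theta)$ satisfies*
$$\sqrt{Nh}\Big(\hat p(x)-p(x)-\tfrac12q(x)\lambda''(x)\mu_2h^2\Big)\to_dN\Big(0,\frac{q(x)^2\nu_0}{I(x)}\Big),$$
*where $I(x)=f(x)E[n_X/v\mid X=x]$ is defined in Appendix 1.*

Without ties among the covariates, this variance has the form found by Lin and Carroll (2006). Our last result shows that the bound $\kappa<2$ cannot be replaced by a larger one.

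**PROPOSITION 2.5** *For each $\kappa>2$, there are designs and classes that satisfy Conditions 1–3 with this exponent, a point $x$, and a number $a<1/2$ with the following properties. The diameter of $\mathcal P$ tends to zero, and $\omega=O(N^{-1/2})$ for $\theta=\lambda(x)$ and all choices of $\lambda_0$ and $r$. Nevertheless,*
$$\inf_{\tilde\theta}\sup_{\mathcal P}P\big(|\tilde\theta-\theta|>N^{-a}/8\big)\ge\tfrac12-o(1).$$

## 3. Analytical studies

We first give a rule for $\varepsilon$, and then compare the estimator with its predecessors by calculation.

### 3.1. Tuning parameter selection

Take any $k_N\to\infty$. Let $\varepsilon=1/k$, where $k$ is the largest integer in $[2,k_N]$ for which Step 1 discards nothing, with $k=2$ if there is none. This rule does not use the responses.

For fixed $\varepsilon$, the radius $\eta$ has a positive lower bound that does not depend on the design (Appendix 2). Under Condition 3, Step 1 therefore discards nothing for large $N$. It follows that the rule gives $\varepsilon\to0$, and $t_0=0$ for large $N$.

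For a fixed class and $\tau=1$, Condition 3 holds in probability for i.i.d. pools of bounded size, whatever their joint covariate law; see the first paragraph of Appendix 6. It also holds in probability for pools of consecutive order statistics, provided that $N\tau\to\infty$, Condition 1 holds, $\mathcal P$ is a fixed Hölder ball on a compact interval, and the covariate density is bounded away from zero there. In that case the ranges of the pools shrink uniformly, while each fixed subinterval carries exposure of order $N\tau$.

### 3.2. Random and homogeneous pools

Assume the conditions of Wang et al. (2013), with $0<p(x)<1$. Restrict their kernel to $[-1,1]$ and normalise it, and drop the pools of any size whose limiting share $\gamma_k$ is zero.

We borrow their truncation device. Choose a small fixed interval $\mathcal O$ around $x$, and replace every covariate outside $\mathcal O$ by one point $\partial$. The individuals remain i.i.d., with
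$$q(\partial)=E[q(X)\mid X\notin\mathcal O]\in(0,1).$$
Condition 4 then holds when $\mathcal P_0$ imposes valid positive lower and upper bounds on $\lambda$ and a valid Lipschitz bound on $\mathcal O$. No smoothness outside $\mathcal O$ is needed.

Let $D_k$ be a product of $n^{(k)}-1$ independent copies of $q(X)$, computed after truncation. Its mean is $q_*^{n^{(k)}-1}$, where $q_*=Eq(X)$. Jensen's inequality gives
$$I(x)=f(x)\sum_k\gamma_kE\Big[\frac{q(x)D_k}{1-q(x)D_k}\Big]\ \ge\ f(x)\sum_k\gamma_k\frac{q(x)q_*^{n^{(k)}-1}}{1-q(x)q_*^{n^{(k)}-1}}=:a. \tag{5}$$
The inequality is strict if some $n^{(k)}\ge2$ and $p$ is not constant on $\mathcal O$.

The variance of Wang et al. is $q(x)^2[V_0^{-1}V_1V_0^{-1}]_{11}$. The Hessian and score covariance computed in their Appendices 3 and 4 show that $V_1e_1=\nu_0V_0e_1$ and $[V_1]_{11}=\nu_0a$, where $e_1=(1,0,0)^\top$. For $y=V_0^{-1}e_1$, the Cauchy–Schwarz inequality gives
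$$\nu_0^2=(y^\top V_1e_1)^2\le(y^\top V_1y)\,\nu_0a .$$
Their variance is therefore at least $q(x)^2\nu_0/a$. By (5), Corollary 2.4 has the same bias and a variance that is no larger. The variance is smaller whenever (5) is strict. For equal pool sizes, $q(x)^2\nu_0/a$ is also the variance of the moment estimator (Delaigle and Hall 2012, Equation (3.17)).

At the other extreme, suppose that all $n$ members of each pool share one covariate value. Then $n_X=n$, and the variance in Corollary 2.4 becomes
$$\frac{\nu_0\,q(x)^{2-n}\{1-q(x)^n\}}{nf(x)}.$$
This is the homogeneous pooling variance of Delaigle and Hall (2012, Equation (3.5)).

### 3.3. Clustered pools

Take i.i.d. pools of size two with covariate density $1+(2u-1)(2u'-1)$ on $[0,1]^2$, and let $p(u)=0.05+0.2u$. The marginals are uniform and the correlation is $1/3$. Corollary 2.4 applies at every interior point, with $\mathcal P_0$ a Lipschitz class.

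The semi-local estimator, however, is inconsistent at $x=0.1$. To see this, put
$$Q=E[q(X_1)q(X_2)],\qquad Q_x=q(x)E[q(X_2)\mid X_1=x],$$
and $G(Q,y)=Qy+(1-Q)\log(1-e^y)$. Write the criterion in Equation (2) of Wang et al. in the variables $(\theta_1,s,\theta_3)$, with $s=h\theta_2$. By the law of large numbers, the pools with at most one member in $[x-h,x+h]$ contribute, in the limit,
$$\tfrac12G(Q,2\theta_3)+\int_{-1}^1G(Q_x,\theta_1+\theta_3+su)K(u)\,du .$$
This function has a unique maximum, at $s=0$, $e^{2\theta_3}=Q$ and $e^{\theta_1}=Q_x/\sqrt Q$.

Here $Q=0.7225+0.01/9$ and $Q_x=0.8153$. Thus $\theta_1<0$ at the maximum, and near that point the remaining pools contribute $O_p(h)$. The criterion is concave, so its maximiser converges to this point. The estimated prevalence therefore tends to $1-Q_x/\sqrt Q\approx0.042$, although $p(0.1)=0.07$.

## 4. Discussion

Under Conditions 1 and 2, normal inference for a prevalence curve needs no model for how the pools were formed. Under Condition 3 as well, the design affects the best local interval length only through the modulus (3).

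Several limitations remain. The class $\mathcal P$ must be specified, and the optimality statement concerns equal-tailed intervals. We have not treated assay errors, overlapping pools, unbounded exposures, or the exponent $\kappa=2$. The construction is theoretical: the nets in Step 4 are large, $\varepsilon$ may decrease slowly, and we have not studied finite sample performance.

## References

Armstrong, T.B., and Kolesár, M. (2018), 'Optimal Inference in a Class of Regression Models', *Econometrica*, 86, 655–683.

Birgé, L., and Massart, P. (1995), 'Estimation of Integral Functionals of a Density', *Annals of Statistics*, 23, 11–29.

Delaigle, A., and Hall, P. (2012), 'Nonparametric Regression with Homogeneous Group Testing Data', *Annals of Statistics*, 40, 131–158.

Delaigle, A., Hall, P., and Wishart, J.R. (2014), 'New Approaches to Nonparametric and Semiparametric Regression for Univariate and Multivariate Group Testing Data', *Biometrika*, 101, 567–585.

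Delaigle, A., and Meister, A. (2011), 'Nonparametric Regression Analysis for Group Testing Data', *Journal of the American Statistical Association*, 106, 640–650.

Donoho, D.L. (1994), 'Statistical Estimation and Optimal Recovery', *Annals of Statistics*, 22, 238–270.

Hirshberg, D.A., and Wager, S. (2021), 'Augmented Minimax Linear Estimation', *Annals of Statistics*, 49, 3206–3227.

Lin, X., and Carroll, R.J. (2006), 'Semiparametric Estimation in General Repeated Measures Problems', *Journal of the Royal Statistical Society, Series B*, 68, 69–88.

Luedtke, A.R., and van der Laan, M.J. (2016), 'Statistical Inference for the Mean Outcome under a Possibly Non-Unique Optimal Treatment Strategy', *Annals of Statistics*, 44, 713–742.

Pisier, G. (1981), 'Remarques sur un résultat non publié de B. Maurey', *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

Sion, M. (1958), 'On General Minimax Theorems', *Pacific Journal of Mathematics*, 8, 171–176.

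van der Vaart, A.W., and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Walker, S. (2004), 'New Approaches to Bayesian Consistency', *Annals of Statistics*, 32, 2028–2043.

Wang, D., Zhou, H., and Kulasekera, K.B. (2013), 'A Semi-Local Likelihood Regression Estimator of the Proportion Based on Group Testing Data', *Journal of Nonparametric Statistics*, 25, 209–221.

Yang, Y., and Barron, A. (1999), 'Information-Theoretic Determination of Minimax Rates of Convergence', *Annals of Statistics*, 27, 1564–1599.

## Appendix 1. Regularity conditions

The constants $C_0>1$ and $\kappa\in(0,2)$ do not depend on $N$.

(1) $t_j\le C_0$ for every $j$.

(2) $\mathcal P$ is a convex set of measurable functions from $\mathcal X$ to $[1/C_0,C_0]$, closed in the supremum norm. For each $u\in(0,1]$, it contains a supremum-norm $u$-net with at most $\exp(C_0u^{-\kappa})$ elements.

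(3) For every fixed $u>0$, $\min_j\sum_{k:\,d(j,k)\le u}t_k\to\infty$.

Condition 1 allows unbounded and unequal pool sizes when $\tau\to0$. Condition 2 makes $\mathcal P$ compact. Hölder balls of order $s$ on $[0,1]^D$ satisfy its entropy bound with $\kappa=D/s$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Closed convex restrictions, such as monotonicity, may be added.

The last condition is used only for Corollary 2.4.

(4) The space $\mathcal X$ is a Borel subset of $\mathbb R$, $\tau=1$, and $\lambda$ is a fixed member of a fixed class $\mathcal P_0$ that satisfies Condition 2. There are finitely many pool sizes $n^{(k)}$, with $J_k$ pools of size $n^{(k)}$ and $n^{(k)}J_k/N\to\gamma_k>0$. The covariate vectors of the pools are independent, with a fixed law $P_k$ for each size.

Draw $k$ with probability $\gamma_k$, then a pool from $P_k$, and then one of its members uniformly. Let $X$ be that member's covariate, with law $F$. Let $n_X$ be the number of members of the pool whose covariate equals $X$, and let $v$ be the pool's value of $v_j(\lambda)$. We require the following.

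(a) For each $k$ and $i\ne l$, the law of $(X_i,X_l)$ under $P_k$, restricted to $\{X_i\ne X_l\}$, has a density in $L^2(F\otimes F)$.

(b) If $\delta\in L^2(F)$ and $\sum_i\delta(X_i)=0$ almost surely under every $P_k$, then $\delta=0$.

(c) On an interval around $x$, $F$ has a density $f$. Both $f$ and $I(u)=f(u)E[n_X/v\mid X=u]$ are positive and continuous at $x$, and $\lambda$ is twice differentiable at $x$.

(d) $K$ is a bounded symmetric density on $[-1,1]$, $Nh\to\infty$ and $Nh^5=O(1)$.

## Appendix 2. Notation and lemmas

Write $v_j=v_j(\lambda)$, $Q_j=\exp(-L_j\lambda)$ and $\xi_j=1-(1-Y_j^*)/Q_j$. The $\xi_j$ are independent, bounded by $C$, and have mean zero and variance $v_j$. Let $\chi_j^2(\lambda,\lambda')$ be the chi-squared divergence between the laws of $Y_j^*$ under two curves. Conditions 1 and 2 and the mean value theorem give
$$\frac{t_j}C\le v_j\le Ct_j,\qquad \Big|\frac{v_j(\lambda')}{v_j(\lambda)}-1\Big|\le C|A_j(\lambda'-\lambda)|,\qquad \chi_j^2(\lambda,\lambda')\le Ct_j\{A_j(\lambda'-\lambda)\}^2. \tag{A1}$$
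The first two bounds also apply to $\hat v_j$, with $\hat a_{c(j)}$ in place of $A_j\lambda'$.

We next partition the set of all possible pools. For $0<u\le1$, take a $(u/3)$-net of $\mathcal P$ and cut $[0,C_0]$ into intervals of length at most $u/3$. Classify a pool according to the intervals that contain its averages of the net functions. The resulting cells have $d$-diameter at most $u$, and their number is at most
$$\bar m(u)=\lceil3C_0/u\rceil^{\exp\{C_0(3/u)^\kappa\}}.$$
Consequently, $m\le\bar m(\varepsilon)$ and $\varepsilon^2/\bar m(\varepsilon)\le\eta\le\varepsilon^2$.

Apply this partition with $u=\eta$. When Step 1 first discards a member of a cell, all pools in that cell are still present and lie within $\eta$ of that member. The cell thus has exposure below $\eta^{-2}$. Therefore
$$t_0\le\bar m(\eta)\eta^{-2}. \tag{A2}$$

**LEMMA A1** *Let $w\ne0$ be fixed, let $\sigma^2=\sum_{j\in R}w_j^2v_j$, and suppose that $\ell=\max_j|w_j|/\sigma\le1$. Construct $Z_j$ as in Step 4, in decreasing order of $|w_j|$. Then*
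$$\Big\|\sum_{j\in R}w_j(Z_j-L_j\lambda-\xi_j)\Big\|_2\le C\sigma\ell^\beta,$$
*where $\|\cdot\|_2$ is the $L^2$ norm under $\lambda$.*

*Proof* Number the pools in the stated order. Let $\pi_j$ and $\hat\pi_j$ be the true and predictive probability functions of $Y_j^*$, and put
$$H_j=1-\sum_{y=0}^1\sqrt{\pi_j(y)\hat\pi_j(y)},\qquad \Lambda_n=\prod_{j\le n}\frac{\hat\pi_j(Y_j^*)}{\pi_j(Y_j^*)},\qquad s_n=\sum_{j\le n}t_j .$$
We first bound $\sum_{j\le n}H_j$, by a Hellinger martingale argument of the type used by Walker (2004).

The variable $\Lambda_n$ is the $\Pi$-average of the likelihood ratios of $\lambda'$ to $\lambda$. For $u\le1$, the ball of radius $u$ around $\lambda$ has prior mass at least $\exp(-Cu^{-\kappa})$. Restrict the average to this ball and apply Jensen's inequality to the reciprocal. Each reciprocal likelihood ratio has expectation $\prod_{j\le n}(1+\chi_j^2)$, so (A1) gives
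$$\log E\Lambda_n^{-1}\le Cu^{-\kappa}+Cs_nu^2 .$$
For $u=(1+s_n)^{-1/(2+\kappa)}$, the right side is at most $C(1+s_n)^{(1-\beta)/2}$.

Since $H_j$ is predictable and $1-H_j\le e^{-H_j}$, the process $\Lambda_n^{1/2}\exp(\sum_{j\le n}H_j)$ is a supermartingale starting at one. The Cauchy–Schwarz inequality yields
$$E\exp\Big(\tfrac12\sum_{j\le n}H_j\Big)\le(E\Lambda_n^{-1/2})^{1/2}\le(E\Lambda_n^{-1})^{1/4}.$$
By Markov's inequality and integration of the tail,
$$\Big\|\sum_{j\le n}H_j\Big\|_2\le C(1+s_n)^{(1-\beta)/2}\quad\text{for every }n. \tag{A3}$$

We now use the ordering. For $0<y\le\sigma\ell$, the set $\{j:|w_j|>y\}$ is an initial segment. By (A1), its exposure is at most $C\sigma^2/y^2$. Minkowski's inequality and (A3) give
$$\Big\|\sum_j|w_j|H_j\Big\|_2\le\int_0^{\sigma\ell}\Big\|\sum_{j:|w_j|>y}H_j\Big\|_2dy\le C\int_0^{\sigma\ell}(\sigma/y)^{1-\beta}dy\le C\sigma\ell^\beta. \tag{A4}$$

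Finally, put $e_j=Q_j/\hat Q_j-1$. Direct calculation from (1) gives
$$Z_j-L_j\lambda-\xi_j=\{\log(1+e_j)-e_j\}+\xi_je_j .$$
Both $Q_j$ and $\hat Q_j$ lie in $[e^{-C_0^2},1]$. Hence $|\log(1+e_j)-e_j|\le Ce_j^2$ and $e_j^2\le CH_j$. Thus (A4) bounds the weighted sum of the terms in braces. The terms $\xi_je_j$ are martingale differences, so
$$E\Big(\sum_jw_j\xi_je_j\Big)^2=\sum_jw_j^2v_jEe_j^2\le C\sigma\ell\,E\sum_j|w_j|H_j\le C\sigma^2\ell^{1+\beta}.$$
Since $\ell^{1+\beta}\le\ell^{2\beta}$, the lemma follows. ∎

**LEMMA A2** *The event $\mathcal E=\{|\hat a_c-A_c\lambda|\le2\varepsilon\text{ for all centres }c\}$ has probability at least $1-C\varepsilon$. On $\mathcal E$:*

(a) *$\mathcal C$ contains every $\lambda'\in\mathcal P$ with $\|\lambda'-\lambda\|_\infty\le\varepsilon$;*

(b) *$|A_j(\lambda'-\lambda)|\le7\varepsilon$ for all $\lambda'\in\mathcal C$ and all retained $j$;*

(c) *$|\hat v_j/v_j-1|\le C\varepsilon$ for all retained $j$.*

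*Proof* Fix a centre $c$. Put $s=\sum_{j\in S_c}t_j$ and $G(a)=\sum_{j\in S_c}(1-e^{-t_ja})$. The solution $a_*$ of $G(a_*)=E\sum_{j\in S_c}Y_j^*$ lies between the smallest and largest $A_j\lambda$, $j\in S_c$. Hence $|a_*-A_c\lambda|\le\eta\le\varepsilon$.

The value $G(\hat a_c)$ is the projection of $\sum_{j\in S_c}Y_j^*$ on an interval that contains $G(a_*)$. Also, $G'\ge s/C$ on $[1/C_0,C_0]$, and the sum has variance at most $Cs$. Chebyshev's inequality gives
$$P(|\hat a_c-a_*|>\varepsilon)\le\frac C{s\varepsilon^2}\le\frac{C\varepsilon}m .$$
There are at most $m$ centres, which proves the probability bound. Statements (a)–(c) follow from the triangle inequality, $d(j,c(j))\le\varepsilon$ and (A1). ∎

**LEMMA A3** *For $\varepsilon\le\varepsilon_0$, there is $\hat\delta\in\Delta=\frac12(\mathcal C-\mathcal C)$ such that*
$$\hat\rho=T\hat\delta,\qquad\sum_{j\in R}\frac{(L_j\hat\delta)^2}{\hat v_j}\le z^2,\qquad\max_{j\in R\cup S}|A_j\hat\delta|\le C\eta,\qquad\sum_{j\in S}t_j(A_j\hat\delta)^2\le C\varepsilon .$$
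*Moreover, $\max_j|\hat w_j|\le C\eta\hat\sigma$.*

*Proof* The set $\Delta$ is compact, convex and symmetric, and
$$b(w)=\max_{\delta\in\Delta}\Big(T\delta-\sum_{j\in R}w_jL_j\delta\Big). \tag{A5}$$
The objective in Step 3 is continuous and coercive, so $\hat w$ exists. The function
$$\Psi(w,\delta)=T\delta-\sum_{j\in R}w_jL_j\delta+z\Big(\sum_{j\in R}w_j^2\hat v_j\Big)^{1/2}$$
is continuous, convex in $w$ and affine in $\delta$. For such a function on a product of convex sets, one of them compact, the infimum and supremum may be interchanged (Sion 1958).

Now $\inf_w\Psi(w,\delta)$ equals $T\delta$ if $\sum_{j\in R}(L_j\delta)^2/\hat v_j\le z^2$, and equals $-\infty$ otherwise. A maximiser $\hat\delta$ of $T$ on $\Delta$ under this constraint therefore has the first two properties.

The pilot exposure is at most $m(m\varepsilon^{-3}+C_0)\le C\varepsilon\eta^{-2}$, which is below $\eta^{-2}/2$ for small $\varepsilon_0$. By Step 1, the members of $R$ within $\eta$ of any retained pool $j$ thus have exposure at least $\eta^{-2}/2$. Since $\sum_{k\in R}t_k(A_k\hat\delta)^2\le C$, one of them satisfies $|A_k\hat\delta|\le C\eta$. The bound $|A_j\hat\delta-A_k\hat\delta|\le d(j,k)\le\eta$ gives the third property. The fourth follows from the bound on the pilot exposure.

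Lastly, $T\hat\delta\le\Psi(\hat w,\hat\delta)\le\hat\rho=T\hat\delta$, so $\sum_{j\in R}\hat w_jL_j\hat\delta=z\hat\sigma$. If $\hat w\ne0$, this is the equality case of the Cauchy–Schwarz inequality, and
$$\hat w_j=\frac{\hat\sigma L_j\hat\delta}{z\hat v_j}.$$
The final assertion follows from (A1) and the third property. ∎

Assume from now on that $\varepsilon\le\varepsilon_0$. Define $B=\sum_{j\in R}\hat w_jL_j\lambda-T\lambda-\operatorname{mid}(\hat w)$ and $\sigma^2=\sum_{j\in R}\hat w_j^2v_j$. By (1) and Lemma A2, on $\mathcal E$,
$$\hat\theta-\theta=B+\sum_{j\in R}\hat w_j(Z_j-L_j\lambda),\qquad|B|\le\hat b,\qquad|\hat\sigma-\sigma|\le C\varepsilon\sigma. \tag{A6}$$
Given the pilot results, $\hat w$ is fixed and the results in $R$ keep their original joint law. If $\hat w\ne0$, Lemma A3 shows that Lemma A1 applies conditionally, with $\ell\le C\eta\le1$.

## Appendix 3. Proof of Theorem 2.1

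By (A6) and Lemma A1, the conditional mean squared error on $\mathcal E$ is at most $C\hat\rho^2$. Hence
$$P(|\hat\theta-\theta|>Cy\hat\rho)\le C\varepsilon+y^{-2},$$
and it suffices to bound $\hat\rho$.

Write $\hat\delta=(\lambda_1-\lambda_2)/2$ with $\lambda_1,\lambda_2\in\mathcal C$, and regard these functions as fixed. Lemma A3 and $|\hat\delta|\le C_0$ give
$$\sum_{j=1}^Jt_j(A_j\hat\delta)^2\le C(1+t_0).$$
Put $\lambda_\pm=(\lambda_1+\lambda_2)/2\pm s\hat\delta$, where $s=c(1+t_0)^{-1/2}$ and $0<c<1$. Both curves belong to $\mathcal P$. By (A1), the chi-squared divergence between their data distributions is at most $\exp(Cc^2)-1$. For a small constant $c$, their total variation distance is therefore below $1/2$.

If $s\hat\rho>a$, the two events $\{|\tilde\theta-T\lambda_\pm|\le a\}$ are disjoint. Each has probability at least $3/4$ under the corresponding curve, which contradicts the total variation bound. Thus $\hat\rho\le Ca\sqrt{1+t_0}$, and the stated inequality follows.

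The bound on $t_0$ follows from (A2) and the lower bound on $\eta$. If a uniformly consistent estimator exists, we may take $a\to0$. We then let $\varepsilon\to0$ and $y\to\infty$ so slowly that $ya\sqrt{1+t_0}\to0$. ∎

## Appendix 4. Proof of Theorem 2.2

Work on $\mathcal E$, conditionally on the pilot results. If $\hat w=0$, the assertions follow from (A6). Otherwise, put
$$U=\sigma^{-1}\sum_{j\in R}\hat w_j(Z_j-L_j\lambda),\qquad U_0=\sigma^{-1}\sum_{j\in R}\hat w_j\xi_j .$$
Since $E|\xi_j|^3\le Cv_j$, the Berry–Esseen inequality bounds the Kolmogorov distance between $U_0$ and $N(0,1)$ by
$$C\sigma^{-3}\sum_{j\in R}|\hat w_j|^3v_j\le C\eta .$$
Lemma A1 and Chebyshev's inequality give
$$P(|U-U_0|>\eta^{2\beta/3})\le C\eta^{2\beta/3}.$$
The Kolmogorov distance for $U$ is therefore at most $C\eta^{2\beta/3}\le C\varepsilon^\beta$.

By (A6), the event $\theta<\hat\theta-\hat\rho$ implies $U>z(1-C\varepsilon)$. The other tail is treated in the same way. Adding $P(\mathcal E^c)\le C\varepsilon$ proves (2). ∎

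## Appendix 5. Proof of Theorem 2.3

(i) Let $\lambda\in\mathcal N$ and work on $\mathcal E$. No pool is discarded. By Lemma A2, every $\lambda'\in\mathcal C$ satisfies $\max_j|A_j(\lambda'-\lambda_0)|\le r+7\varepsilon$. Lemmas A2 and A3 and (A1) also give
$$\sum_{j=1}^J\frac{(L_j\hat\delta)^2}{v_j(\lambda_0)}\le z^2\{1+C(r+\varepsilon)\}. \tag{A7}$$
Write $\hat\delta=(\lambda_1-\lambda_2)/2$ with $\lambda_1,\lambda_2\in\mathcal C$, and set
$$s=\min\big[r/(r+7\varepsilon),\ \{1+C(r+\varepsilon)\}^{-1/2}\big].$$
The curves $\lambda_0+s(\lambda_i-\lambda_0)$, $i=1,2$, lie in $\mathcal N$, so $s\hat\delta$ is feasible in (3). Hence $\hat\rho\le\omega/s$. Since $s\to1$ and $P(\mathcal E)\ge1-C\varepsilon$, part (i) follows.

(ii) Suppose that intervals with the stated coverage and half-length exist. Let $\delta=(\lambda_1-\lambda_2)/2$ attain (3), with $\lambda_1,\lambda_2\in\mathcal N$. Fix $\alpha'\in(\alpha,1)$, and put
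$$\lambda_\pm=(\lambda_1+\lambda_2)/2\pm\alpha'\delta\in\mathcal N .$$
Consider the test that chooses $\lambda_+$ when the lower endpoint exceeds $T\lambda_-$. Its error under $\lambda_-$ is at most $\Phi(-z)+o(1)$. If it errs under $\lambda_+$ and the half-length is at most $\alpha\omega$, then the upper endpoint is below $T\lambda_+=T\lambda_-+2\alpha'\omega$. The sum of the two errors is thus at most $2\Phi(-z)+o(1)$.

Let $1+D_j$ be the likelihood ratio of $\lambda_+$ to $\lambda_-$ for pool $j$. Under $\lambda_-$, the $D_j$ are independent and centred, with $|D_j|\le Cr$ and
$$\operatorname{Var}(D_j)=\frac{(e^{-2\alpha'L_j\delta}-1)^2}{v_j(\lambda_-)}=\frac{(2\alpha'L_j\delta)^2}{v_j(\lambda_0)}\{1+O(r)\}.$$
Along a subsequence, $\sum_j\operatorname{Var}(D_j)\to s^2$, where $0\le s\le2\alpha'z$. Then $\sum_jD_j^2\to_ps^2$, because its variance is $O(r^2)$. By Lindeberg's theorem and a Taylor expansion, the full likelihood ratio $\Lambda$ satisfies
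$$\log\Lambda\to_dN(-s^2/2,s^2).$$
The errors of any test sum to at least $E_{\lambda_-}\min(1,\Lambda)$. This tends to $2\Phi(-s/2)\ge2\Phi(-\alpha'z)>2\Phi(-z)$, a contradiction. ∎

## Appendix 6. Proof of Corollary 2.4

Probabilities now include the design, and constants may depend on the fixed objects in Condition 4. For large $N$, Conditions 1 and 2 hold for (4) with a larger $C_0$. Fix $u>0$, and partition the possible pools of each size as in Appendix 2, using $\mathcal P_0$. Almost surely, no pool falls in a cell of probability zero. With probability tending to one, each of the finitely many other cells contains a number of pools of order $N$. The enlargement in (4) changes distances by $o(1)$ uniformly. Hence Condition 3 holds in probability, so $\varepsilon\to_p0$ and $P(t_0=0)\to1$.

Put $\sigma_0^2=\nu_0/\{NhI(x)\}$. We show that $\hat b=o_p(\sigma_0)$ and $\sigma/\sigma_0\to_p1$. As in Hirshberg and Wager (2021), we compare the optimised weights with population weights.

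*Population weights.* Write $L\delta=\sum_i\delta(X_i)$. On $L^2(F)$, define the bounded operator $\mathcal I$ by
$$\langle\mathcal I\delta,\delta'\rangle=\sum_k\frac{\gamma_k}{n^{(k)}}E_k\Big[\frac{L\delta\,L\delta'}v\Big].$$
Expand the product. The terms with $X_i=X_l$ give multiplication by $E[n_X/v\mid X=\cdot\,]$, which is bounded above and away from zero. By Condition 4(a), the other terms give a Hilbert–Schmidt operator. Condition 4(b) makes $\mathcal I$ injective, so it has a bounded inverse by the Fredholm alternative.

Set $\phi=\mathcal I^{-1}(K_h/f)$ and $\psi=K_h/I(x)$. The functions $\sqrt h\,\psi$ are bounded in $L^2(F)$ and tend weakly to zero, so their images under the compact part tend to zero in norm. By continuity of $I$, it follows that $\|\mathcal I\psi-K_h/f\|=o(h^{-1/2})$. Therefore
$$\|\phi-\psi\|=o(h^{-1/2}),\qquad\langle\mathcal I\psi,\psi\rangle\sim T\psi=N\sigma_0^2 .$$
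The variable $N^{-1}\sum_j(L_j\psi)^2/v_j$ has mean asymptotic to $N\sigma_0^2$, which is of order $1/h$. Its variance is $O(N^{-1}h^{-3})=o(h^{-2})$. Thus
$$\sum_j(L_j\psi)^2/v_j=N^2\sigma_0^2\{1+o_p(1)\}. \tag{A8}$$
Markov's inequality applied to $\phi-\psi$ shows that (A8) also holds for $\phi$.

For a pool of size $n^{(k)}$, let $W_j=\gamma_kL_j\phi/(n^{(k)}J_kv_j)$. Then, for every bounded measurable $\delta$,
$$\sum_jE[W_jL_j\delta]=T\delta,\qquad\sum_jW_j^2v_j=\sigma_0^2\{1+o_p(1)\},\qquad\sum_jEW_j^2=O(\sigma_0^2). \tag{A9}$$

*Upper bound.* For fixed $u\in(0,1)$, let $\Delta_u$ consist of the $\delta\in\frac12(\mathcal P-\mathcal P)$ with $|L\delta|\le u$ almost surely under every $P_k$. Lemma A3 gives $|A_j\hat\delta|\le C\eta$ at all observed pools when $t_0=0$. Applying the first paragraph with sufficiently small cells, we obtain $P(\hat\delta\in\Delta_u)\to1$.

We use the bracketing inequality of van der Vaart and Wellner (1996, Theorem 2.14.2). For $n$ i.i.d. observations and a class with envelope $G$, it bounds the expected supremum of the absolute centred sums by
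$$C\sqrt n\int_0^{\|G\|_2}\{1+\log N_{[\,]}(y)\}^{1/2}dy,$$
where $N_{[\,]}(y)$ is the $L^2$ bracketing number of the class.

For each pool size, $\{WL\delta:\delta\in\Delta_u\}$ has envelope $u|W|$ outside a single null set, by separability. Condition 2 covers this class by $\exp(Cy^{-\kappa})$ brackets of size $y\|W\|_2$, for $0<y\le1$. By (A9),
$$E\sup_{\delta\in\Delta_u}\Big|\sum_jW_jL_j\delta-T\delta\Big|\le C\sigma_0u^{1-\kappa/2}.$$
Since $u$ is arbitrary, $T\hat\delta=\sum_jW_jL_j\hat\delta+o_p(\sigma_0)$. Lemmas A2 and A3 give $\sum_j(L_j\hat\delta)^2/v_j\le z^2+o_p(1)$. The Cauchy–Schwarz inequality and (A9) now yield
$$\hat b+z\hat\sigma=T\hat\delta\le z\sigma_0+o_p(\sigma_0). \tag{A10}$$

*Lower bound.* Put $\delta_0=2z\psi/(N\sigma_0)$. This is a multiple of $hK_h$ with coefficient $O\{(Nh)^{-1/2}\}$, while $\varepsilon\ge(Nh)^{-1/4}$. By (4) and Lemma A2(a), $\lambda\pm\delta_0\in\mathcal C$ on $\mathcal E$ for large $N$. Hence $\delta_0\in\Delta$.

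We have $T\delta_0=2z\sigma_0$, and (A8) gives $\sum_j(L_j\delta_0)^2/v_j\to_p4z^2$. By (A5) and the Cauchy–Schwarz inequality,
$$2z\sigma_0\le\hat b+2z\sigma\{1+o_p(1)\}.$$
Together with (A6) and (A10), this forces $\hat b=o_p(\sigma_0)$ and $\sigma/\sigma_0\to_p1$.

Theorem 2.2 therefore gives $(\hat\theta-T\lambda)/\sigma_0\to_dN(0,1)$. Finally,
$$T\lambda=\lambda(x)+\tfrac12\mu_2\lambda''(x)h^2+o(h^2),$$
and the delta method completes the proof. ∎

## Appendix 7. Proof of Proposition 2.5

We combine a random sign mixture, as used for nonlinear functionals by Birgé and Massart (1995), with Maurey's sampling argument (Pisier 1981).

Let $\mathcal X=\{0,1,\dots,N\}$, $x=0$ and $\tau=1$. For $j=1,\dots,N$, let pool $j$ consist of one individual with covariate $j$. Choose $a\in(2/(2+\kappa),1/2)$ and put $s=N^{-a/2}$. Extend each sign vector $\zeta\in\{-1,1\}^N$ to $\mathcal X$ by $\zeta(0)=N^{-1}\sum_j\zeta(j)$.

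Let $P_\zeta$ be the law of the data under $\lambda=1+s\zeta$. The average of $P_\zeta$ over all sign vectors is exactly the law $P_*$ under the constant curve $\lambda_*=1-\log\cosh s$. By (A1), $\chi^2(P_\zeta,P_*)\le\exp(CNs^2)$.

Draw $M=\lceil N\exp(CNs^2)\rceil$ sign vectors independently and uniformly. The expected chi-squared divergence of the average of their laws from $P_*$ is at most $1/N$. The expected fraction of them with $|\zeta(0)|>s/8$ is at most $64/(Ns^2)$. We may therefore fix draws for which both quantities tend to zero. Let $\mathcal P$ be the convex hull of $\lambda_*$ and the $M$ corresponding curves.

For all but a vanishing fraction of these curves, $\lambda(0)-\lambda_*(0)>s^2/4$ when $N$ is large. Their mixture and $P_*$ are at vanishing total variation distance. Thus every estimator errs by more than $s^2/8=N^{-a}/8$ with probability at least $1/2-o(1)$ under some member of $\mathcal P$.

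On the other hand, every $\delta\in\frac12(\mathcal P-\mathcal P)$ satisfies $\delta(0)=N^{-1}\sum_j\delta(j)$. The Cauchy–Schwarz inequality gives $\omega\le CN^{-1/2}$.

It remains to check the conditions. All members of $\mathcal P$ are within $s$ of the constant one. This gives the bounds on their values and Condition 3, and it shows that one point is a $u$-net for $u\ge2s$. Condition 1 is immediate.

For $u<2s$, represent a member of $\mathcal P$ as a mixture of vertices and sample $k=\lceil C(s/u)^2\log N\rceil$ vertices from that mixture. By Hoeffding's inequality and a union bound over $\mathcal X$, their average is within $u$ of the member with positive probability. These averages thus form a $u$-net, whose log-cardinality is at most
$$k\log(M+1)\le CNs^4u^{-2}\log N\le C\big(Ns^{2+\kappa}\log N\big)u^{-\kappa}.$$
The factor in parentheses tends to zero by the choice of $a$. Hence the entropy bound holds with exponent $\kappa$. ∎
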